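# The Price of Fidelity in Synthetic Data Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic data are usually released before anyone knows which models will be trained on them, and existing guarantees derive their utility from closeness to the real distribution. We show that this approach is polynomially suboptimal, and we determine the optimum. For distributions of Sobolev smoothness $s$ in dimension $p$, we find, up to constants, how many real and synthetic records a differentially private generator needs so that training on its output is accurate for every fixed model class of a given complexity. For classification the optimal error is $n^{-1/2}+(n\varepsilon)^{-2s/(2s+p)}$, and no other form of private release does better. For constant $\varepsilon$ and $p>2s$, this is the square of the rate of distribution approximation. We prove that fidelity is incompatible with optimal utility, with or without privacy, and determine the trade-off up to a logarithm. A single property of the loss decides whether the squared rate is attainable. Assuming one-way functions, the same property decides whether private synthetic data that rank all shallow decision trees can be generated in polynomial time. Finally, for every separable family of distributions, the saving in sample size over worst-case utility is at most quadratic.

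## 1 Introduction

Synthetic data let a hospital, a bank or a statistical agency distribute a training set without distributing its records. The holder rarely knows which models the recipients will fit. Xu, Sun and Cheng (2023) developed a utility theory for this situation. They showed that a synthetic distribution unlike the real one can still yield good models and correct model comparisons, and they proposed that distribution approximation is a stronger requirement than either.

Their examples rely on a favorable downstream class. Their guarantee for an unknown class passes through total variation and has the density estimation rate $n^{-s/(2s+p)}$. This leaves two questions.

- **Question 1.** When the task is unknown and the real records must stay private, is utility cheaper than distribution approximation, and by how much?
- **Question 2.** Can one generator be both as useful and as faithful as possible?

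The first question needs a privacy requirement, since otherwise the holder could release the sample itself. We use differential privacy.

For **Question 1**, Theorem 1 gives matching upper and lower bounds in the real sample size, the synthetic sample size, the privacy level and the complexity of the downstream class. It applies to *balanced* losses, meaning that some full-support label distribution makes all predictions equally good. The 0–1 loss is balanced. Theorem 2 settles all other bounded losses up to logarithms. For classes of bounded complexity and $n\varepsilon\ge1$, the rates are as follows.

| Requirement | Minimax error under privacy |
|---|---|
| Distribution approximation in total variation | $n^{-s/(2s+p)}+(n\varepsilon)^{-s/(s+p)}$ |
| Utility, unbalanced loss (up to logarithms) | $n^{-1/2}+(n\varepsilon)^{-s/(s+p)}$ |
| Utility, balanced loss | $n^{-1/2}+(n\varepsilon)^{-2s/(2s+p)}$ |

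Theorem 4 shows that a quadratic saving is the most that any family of distributions allows. Theorem 5 shows that the division between balanced and unbalanced losses also governs computation.

For **Question 2**, the answer is no. Theorem 3 shows that every polynomial improvement on the density estimation rate forces the synthetic distribution away from the real one. A generator that is minimax optimal in total variation misranks some fixed pair of models that the real sample separates easily. When $p>2s$, an optimal private generator must, for some real distributions, turn noiseless labels into nearly fair coin flips.

### 1.1 Related Works

Jordon et al. (2018) proposed judging synthetic data by the model rankings they induce. Xu et al. (2023) and Odunlami et al. (2026) bound the downstream error through distances or density ratios between the two distributions. Asiaee et al. (2026) tailor a private generator to a prediction target. Private density estimation is studied by Wasserman and Zhou (2010) and Lalanne et al. (2023). Boedihardjo et al. (2024), He et al. (2023) and Ding et al. (2026) obtain optimal or nearly optimal private synthetic data for Lipschitz or smooth queries. In our setting the models are arbitrary measurable functions, and only their ordering must be preserved.

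Three lines of work are closest to our lower bounds.

- Bickel and Ritov (2003) proved that a rate-optimal density estimator cannot be plugged efficiently into all bounded linear functionals. Derumigny and Schmidt-Hieber (2023) quantified related bias–variance trade-offs.
- Abowd et al. (2021) showed that nonnegativity makes private microdata less accurate than private query answers. Raskhodnikova et al. (2021) showed that privately sampling from $K$ categories to accuracy $\alpha$ costs order $K/(\alpha\varepsilon)$ records.
- Privacy is known to imply stability of the output distribution at quadratic cost (Cummings et al., 2016; Bun et al., 2023; Ghazi et al., 2023). The first step of Theorem 4 is a version of this fact.

The first two lines concern numerical accuracy. They do not constrain a generator that distorts all risks while preserving their order, and Theorem 1 shows that such a generator can beat the $K/(\alpha\varepsilon)$ barrier.

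Our generator combines familiar ingredients. Barak et al. (2007) add a constant to a noisy Fourier expansion to make it nonnegative, and He et al. (2023) pass through a private signed measure. Kalai and Kanade (2009) replace reweighting by relabeling. The invariance of symmetric losses under label noise appears in Ghosh et al. (2015) and van Rooyen et al. (2015), and Bi and Suppakitpaisarn (2022) use it for label privacy. Our contributions are the resulting rates, their optimality, and the proofs that both the distortion and the condition on the loss are necessary.

### 1.2 Paper Organization

Section 2 fixes notation. Section 3 defines the utility metric and the generator. Section 4 gives the minimax results and the trade-off with fidelity. Section 5 treats model comparison for general families and in polynomial time. The appendices contain all proofs.

## 2 Preliminaries

For a signed measure $\mu$, let $\|\mu\|$ be its total variation norm. Put $\mathrm{TV}(P,Q)=\|P-Q\|/2$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$. We write $x\wedge y$ for the minimum.

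Records lie in $\mathcal X\times\mathcal Y$, where $\mathcal X=[0,1]^p$ and $\mathcal Y$ is finite. A loss is a map $\ell:\mathcal A\times\mathcal Y\to[0,1]$, and we assume that $\ell(a,\cdot)$ is not the same for all actions $a$. A model is a measurable map $f:\mathcal X\to\mathcal A$. Its risk under a possibly signed measure is
$$R_\mu(f)=\int\ell(f(x),y)\,d\mu(x,y).$$

**Assumption 1 (Smoothness).** The real distribution $P$ belongs to the class $\mathcal P_s$ in which the feature density and each function $x\mapsto P(Y=y\mid X=x)$ have Sobolev $H^s$ norm at most $r$. Here $s\ge1$ is an integer, and $r$ is at least a constant $r_0(s,p)$.

This is Assumption 3 of Xu et al. (2023) with a common smoothness order. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ depend only on $s,p,r,\ell$.

The real dataset $\mathcal D$ consists of $n\ge2$ independent draws from $P$. A randomized map $M$ is $(\varepsilon,\delta)$-private (Dwork et al., 2006) if
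$$\Pr(M(\mathcal D)\in E)\le e^\varepsilon\Pr(M(\mathcal D')\in E)+\delta$$
for all events $E$ and all datasets differing in one record. Throughout, *private* means $0<\varepsilon\le1$ and $\delta\le1/n$. Our constructions have $\delta=0$.

## 3 Data Synthesis for Unknown Downstream Tasks

### 3.1 The Utility Metric

A generator $G$ maps $\mathcal D$ to a random probability distribution $\widetilde P$. It has *size* $m$ if $\widetilde P$ is supported on at most $m$ records, and $m=\infty$ means no restriction. The analyst chooses a class $\mathcal F$ and returns any minimizer of the synthetic risk. Following Xu et al., the resulting error is
$$U(\mathcal F)=\max\{R_P(f):f\in\operatorname{argmin}_{\mathcal F}R_{\widetilde P}\}-\min_{\mathcal F}R_P .$$
For an integer $v\ge1$, define the utility error and the fidelity error of $G$ by
$$\mathcal U_v(G)=\sup_{P\in\mathcal P_s}\ \sup_{|\mathcal F|\le2^v}\mathbb E\,U(\mathcal F),\qquad \mathcal T(G)=\sup_{P\in\mathcal P_s}\mathbb E\,\mathrm{TV}(\widetilde P,P).$$
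Always $\mathcal U_v\le2\mathcal T$.

The class $\mathcal F$ is unknown to the generator. It may be misspecified and may depend on $P$, but it is fixed before the release, as in ordinary generalization bounds. The *worst-case utility* of Xu et al., $\overline U=\sup_{\mathcal F}U(\mathcal F)$, instead lets the class depend on the realized output.

The metric also controls model comparison. Two models whose real risks differ by $\Delta$ are misranked on the synthetic data with probability at most $\mathcal U_1/\Delta$. For two classes whose best risks differ by $\Delta$, consistent model comparison in the sense of Xu et al. fails with probability at most $\mathcal U_v/\Delta$.

### 3.2 Balanced Losses and the Padded Generator

**Definition 1.** A loss is *balanced* if there is a distribution $q$ on $\mathcal Y$ with $q_{\min}=\min_yq(y)>0$ such that $c_q=\sum_yq(y)\ell(a,y)$ does not depend on $a$.

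**Example 1.** The 0–1 loss with any number of classes is balanced, with $q$ uniform. So are the ramp and sigmoid losses. The Brier loss and the log loss with predictions bounded away from zero are unbalanced, because their expectations are strictly convex in the prediction.

Divide $\mathcal X$ into $K=k^p$ equal cubes. Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of the polynomials of degree less than $s$ on $[0,1]^p$. Let $\phi_{ji}$ be $\phi_i$ transported affinely to cube $j$ and extended by zero. For a balanced loss, the *padded generator* has three steps.

1. **Estimate.** Let $\widehat\theta_{jiy}$ be the sample mean of $\phi_{ji}(X)1\{Y=y\}$ plus independent Laplace noise of scale $2\sup_x\sum_i|\phi_i(x)|/(n\varepsilon)$. Let $\widehat P$ be the signed measure with density $\widehat g(x,y)=K\sum_{j,i}\widehat\theta_{jiy}\phi_{ji}(x)$.
2. **Pad.** Put $t(x)=\max_y\widehat g(x,y)_-/q(y)$. Let $\overline P$ have density $(\widehat g(x,y)+t(x)q(y))/\Lambda$, where $\Lambda$ is the normalizing constant.
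3. **Sample.** Release $m$ independent draws from $\overline P$, or $\overline P$ itself if $m=\infty$.

The first step is the Laplace mechanism, so the generator is $(\varepsilon,0)$-private. The noise is continuous, so $\Lambda>0$ almost surely. Balance gives
$$\Lambda R_{\overline P}(f)=R_{\widehat P}(f)+c_q\int t(x)\,dx\qquad\text{for every }f.\tag{1}$$
Padding therefore changes no ranking, even when it makes up almost all of the synthetic data. For a fixed model, the noise from the $K$ cubes cancels to order $\sqrt K/(n\varepsilon)$. Clipping the negative values would instead create errors that can accumulate to order $K/(n\varepsilon)$.

## 4 Analysis of Utility Metric

For an accuracy $\alpha$, write
$$K_\alpha=\alpha^{-p/s},\qquad v_\alpha=v\wedge K_\alpha .$$

### 4.1 Sharp Bounds for Balanced Losses

**Theorem 1.** There are constants $c,C,\alpha_0>0$ with the following property. For $\alpha\le\alpha_0$, consider the conditions
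$$n\ge c_*\left(\frac{v_\alpha}{\alpha^2}+\frac{\sqrt{v_\alpha K_\alpha}}{\alpha\varepsilon}\right),\tag{2}$$
$$m\ge c_*\,\frac{v}{\alpha^2}\left(1+\frac{K_\alpha}{n\varepsilon}\right)^2.\tag{3}$$

(i) If the loss is balanced and both conditions hold with $c_*=C$, then the padded generator with a suitable $K\asymp K_\alpha$ has $\mathcal U_v\le\alpha$.

(ii) For any loss, if a private generator of size $m$ has $\mathcal U_v\le\alpha$, then both conditions hold with $c_*=c$.

(iii) Condition (2) with $c_*=c$ remains necessary if synthetic data are replaced by any private release, and risk minimization by any rule that selects a model from $\mathcal F$. Its first term is necessary even without privacy.

For binary classification the theorem also holds for classes of VC dimension at most $v$. The upper bound follows from Lemma 1 below, and the lower bounds hold because a class of size $2^v$ has VC dimension at most $v$.

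By (iii), the synthetic data format costs only a constant factor in real records when the loss is balanced. For fixed $v$ and $\varepsilon$, private synthetic data attain the real-data rate $n^{-1/2}$ exactly when $s\ge p/2$. As $v$ grows to $K_\alpha$, condition (2) rises to the cost of distribution approximation.

### 4.2 Unbalanced Losses

**Theorem 2.** (i) If the loss is unbalanced and a private generator has $\mathcal U_v\le\alpha\le\alpha_0$, then
$$n\gtrsim\frac{v_\alpha}{\alpha^2}+\frac{K_\alpha}{\alpha\varepsilon}.$$

(ii) For every loss and every $K=k^p$, there is an $(\varepsilon,0)$-private generator with $m=\infty$ and
$$\mathcal U_v\lesssim\log^2(2+n\varepsilon)\left(K^{-s/p}+\sqrt{\frac{v\wedge K}{n}}+\frac K{n\varepsilon}\right).$$

The two parts match up to logarithmic factors. Under an unbalanced loss, comparing just two models incurs the full privacy cost of distribution approximation. This cost is due to the format: releasing the signed measure $\widehat P$ would attain (2) for every loss.

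### 4.3 The Trade-off between Fidelity and Utility

**Theorem 3.** Let $G$ be any generator, for any loss, and put $\alpha=\mathcal U_1(G)$. Then
$$\mathcal T(G)\gtrsim\frac1{\log n}\left(1\wedge\sqrt{\frac{K_\alpha}n}\right).$$
If $G$ is private, then also
$$\mathcal T(G)\gtrsim1\wedge\frac{K_\alpha}{n\varepsilon}.$$
Conversely, the generator of Theorem 1(i), with target accuracy $\alpha$ and $m=\infty$, satisfies
$$\mathcal T\lesssim1\wedge\left(\alpha+\sqrt{K_\alpha/n}+K_\alpha/(n\varepsilon)\right).$$
If the Laplace noise is omitted, the terms containing $\varepsilon$ disappear here and in (2).

The term $\alpha$ is dominated by the others whenever $\alpha$ is below the rate of distribution approximation. For balanced losses the trade-off is thus determined up to one logarithm. It is determined up to constants when the privacy term dominates.

**Corollary 1.** (i) If $\mathcal T(G)\le n^{-s/(2s+p)}\,\mathrm{polylog}(n)$, then $\mathcal U_1(G)\ge n^{-s/(2s+p)}/\mathrm{polylog}(n)$.

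(ii) Consider the binary 0–1 loss with $\varepsilon=1$ and $p>2s$. Every private generator attaining the optimal rate $\mathcal U_1\lesssim n^{-2s/(2s+p)}$ has $\mathcal T\gtrsim1$ and $m\gtrsim n^{2p/(2s+p)}$. Moreover, for some $P\in\mathcal P_s$, a classifier with zero real risk has synthetic risk at least
$$\tfrac12-O\big(n^{-(p-2s)/(p+2s)}\big)$$
with probability at least $3/4$.

Part (i) applies to every generator that attains the density estimation rate, including the two-stage generator analyzed by Xu et al. For such generators the slow rate is a real limitation, already for two fixed models. Part (ii) shows in addition that it can be necessary to release polynomially more records than were collected.

## 5 Model Comparison Based on Synthetic Data

### 5.1 The Saving Is at Most Quadratic

We now drop Assumption 1 and let $\mathcal X$ be arbitrary. Labels are $\pm1$, and a randomized classifier is a map $h:\mathcal X\to[-1,1]$ with 0–1 loss $(1-yh(x))/2$.

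**Theorem 4.** There are absolute constants $c,C$ with the following property. Let $\mathcal P$ be any family of distributions that is separable in total variation. Let $M$ be a private release from $n$ records, with $\delta\le c/n$. Suppose that a rule using $M$ chooses between any two fixed randomized classifiers with expected excess risk at most $\alpha$, for every $P\in\mathcal P$.

Then there is a non-private generator that uses $N=\max\{n,\lceil C(n\varepsilon)^2\rceil\}$ records and satisfies
$$\Pr\big(\overline U\le56\alpha\big)\ge0.9\qquad\text{for every }P\in\mathcal P.$$

Separability is used only for measurability. The square cannot be improved. On $\mathcal P_s$ with $p>2s$ and $\varepsilon=1$, Theorem 1 gives private comparison from $n\asymp\sqrt{K_\alpha}/\alpha$ records. Step 2 of its proof shows that the conclusion of Theorem 4 requires $N\gtrsim K_\alpha/\alpha^2\asymp n^2$.

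### 5.2 Consistent Model Comparison in Polynomial Time

Now let $\mathcal X=\{\pm1\}^p$ with $p$ growing. We use the following result of Ullman and Vadhan (2020). If one-way functions exist, there is $\gamma_0>0$ such that no polynomial-time $(1,0)$-private algorithm, given polynomially many records, outputs with probability $0.95$ a dataset that matches all two-way marginals of its input to within $\gamma_0$.

Consider decision trees of depth $k$ whose leaves may hold random actions, and let $P_n$ be the empirical distribution of the input. Call a generator *$\alpha$-consistent* if, for every input, with probability at least $0.99$, all pairs of such trees satisfy
$$R_{P_n}(f)+\alpha\le R_{P_n}(f')\ \Longrightarrow\ R_{\widetilde P}(f)<R_{\widetilde P}(f').$$

**Theorem 5.** Fix $k\ge2$.

(i) Suppose the loss is balanced with a rational $q$. There is an $(\varepsilon,0)$-private generator that outputs a dataset in time polynomial in $p,n,1/\alpha$ and is $\alpha$-consistent whenever $n\ge C_{k,\ell}\,p^{3k/2}/(\alpha\varepsilon)$. Its synthetic features are uniform and independent of the real data.

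(ii) Suppose the loss is unbalanced and one-way functions exist. Then, for some constant $\alpha>0$, no polynomial-time $(1,0)$-private generator with $n=\mathrm{poly}(p)$ outputs an $\alpha$-consistent dataset.

## Appendix A. Proof of Lemmas

**Lemma 1.** Let $\kappa_1,\kappa_2,\dots$ be finitely many independent random signed measures, and let $|\mathcal F|\le2^v$. Then
$$\mathbb E\max_{f\in\mathcal F}\Big|\sum_i\big(R_{\kappa_i}(f)-\mathbb ER_{\kappa_i}(f)\big)\Big|\lesssim\Big(v\sum_i\mathbb E\|\kappa_i\|^2\Big)^{1/2}.$$
The same holds for the 0–1 loss and a pointwise measurable binary class of VC dimension at most $v$.

**Proof.** By symmetrization, the left side is at most $2\,\mathbb E\max_f|\sum_i\xi_iR_{\kappa_i}(f)|$, with independent signs $\xi_i$. Since $|R_{\kappa_i}(f)|\le\|\kappa_i\|$, the sub-Gaussian maximal inequality and Jensen's inequality give the claim.

For a VC class, condition on the $\kappa_i$ and draw $(x_i,y_i)$ from $|\kappa_i|/\|\kappa_i\|$. By Jensen's inequality and the symmetry of the signs, it suffices to bound $\mathbb E\sup_f|\sum_i\xi_i\|\kappa_i\|\ell(f(x_i),y_i)|$. Dudley's inequality and the uniform covering bound for VC classes bound this by $C(v\sum_i\|\kappa_i\|^2)^{1/2}$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.7). ∎

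Call $Q,Q'$ *$(\tau,\rho)$-close* if $Q(E)\le e^\tau Q'(E)+\rho$ for all events $E$, and likewise with $Q$ and $Q'$ exchanged. Part (i) of the next lemma is a variant of a lemma of Karwa and Vadhan (2018). Part (iii) is the inequality of Enflo (1969).

**Lemma 2.** (i) Let $P=(1-t)P_0+tP_1$ and $P'=(1-t)P_0+tP_2$. The output laws of a private map under $P^n$ and $P'^n$ are $(2nt\varepsilon,\ e^{2nt\varepsilon}nt\delta)$-close.

(ii) If $Q,Q'$ are $(\tau,\rho)$-close with $\tau\le2$, then $H^2(Q,Q')\le4\tau^2+4\rho$.

(iii) Let $Q_\omega$ be indexed by $\omega\in\{\pm1\}^N$, with $H^2(Q_\omega,Q_{\omega'})\le\kappa$ whenever $\omega,\omega'$ differ in one coordinate. Then $\mathbb EH^2(Q_\omega,Q_{-\omega})\le N\kappa$ for uniform $\omega$.

**Proof.** (i) Change the law of one record at a time. Fix an event, and let $z_i$ be its probability when that record has law $P_i$. Let $z,z'$ be its probabilities when the record has law $P,P'$. Privacy gives $z_1\le e^\varepsilon(z_0\wedge z_2)+\delta$, and $z_0\wedge z_2\le z'$. Hence
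$$z-z'=t(z_1-z_2)\le t(2\varepsilon z'+\delta).$$
Iterate over the $n$ records.

(ii) Let $g,g'$ be densities, and put $d=(g-e^\tau g')_+$, so that $\int d\le\rho$. Where $g\ge g'$,
$$\sqrt g-\sqrt{g'}\le(e^{\tau/2}-1)\sqrt{g'}+\sqrt d\le\tau\sqrt{g'}+\sqrt d.$$
Square and integrate, and treat the other region symmetrically.

(iii) Expand the $L^2$-valued function $F(\omega)=\sqrt{dQ_\omega}$ in the Walsh basis. The left side equals $4\sum_{|T|\text{ odd}}\|\widehat F(T)\|_2^2$. This is at most $4\sum_T|T|\,\|\widehat F(T)\|_2^2$, which is the sum over coordinates of the mean squared edge lengths. ∎

For the lower bounds, let $\mathcal L\subset\mathbb R^{\mathcal Y}$ be the span of the vectors $\ell(a,\cdot)-\ell(a',\cdot)$. Fix $u\in\mathcal L$ and $y_0$ with $u(y_0)=1=\max_y|u(y)|$.

The loss is balanced exactly when $\mathcal L^\perp$ contains a strictly positive vector. By Stiemke's theorem of the alternative, if it does not, then $\mathcal L$ contains a nonzero nonnegative vector. **For an unbalanced loss we therefore take $u\ge0$.** For $h:\mathcal X\to[-1,1]$, write
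$$W(h)=\int h(x)u(y)\,d\widetilde P,\qquad P(h)=\int h(x)\,dP .$$

**Lemma 3.** Suppose $\mathcal U_v(G)\le\alpha$, and let $P\in\mathcal P_s$ have $Y=y_0$ almost surely. Let $h_0,\dots,h_M:\mathcal X\to[-1,1]$, with $M<2^v$, be constant on the cubes of a grid. If $P(h_0)\ge P(h_i)+\Delta$ for all $i\ge1$, then
$$\Pr\Big(\max_{i\ge1}W(h_i)\ge W(h_0)\Big)\le C\alpha/\Delta .$$

**Proof.** Write $u=\sum_{l=1}^d\lambda_l\ell(a_l,\cdot)$ with $\sum_l\lambda_l=0$, and put $c_1=1/(2d\max_l|\lambda_l|)$. For $z\in[-1,1]$, the random action that equals $a_l$ with probability $1/d-c_1z\lambda_l\ge1/(2d)$ has expected loss
$$\frac1d\sum_l\ell(a_l,y)-c_1z\,u(y).\tag{4}$$
Refine the grid. Independently for each $i$ and each small cube, assign to $f_i$ the random action with $z=h_i(x)$. This defines a random class $\mathcal F=\{f_0,\dots,f_M\}$ of deterministic models. The class is independent of $\widetilde P$, so $\mathbb EU(\mathcal F)\le\alpha$.

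The variance of $R_P(f_i)$ is at most the largest mass of a small cube. By (4), with probability $1-o(1)$ as the grid is refined,
$$R_P(f_i)\ge R_P(f_0)+c_1\Delta/2\qquad\text{for all }i\ge1.$$

Now condition on an output $\widetilde P$ for which $W(h_i)\ge W(h_0)$ for some $i\ge1$. By (4), $T=R_{\widetilde P}(f_i)-R_{\widetilde P}(f_0)$ has nonpositive mean. Its centered version $T_0$ is a sum of independent centered variables, each of whose values has probability at least $1/(2d)$. Each summand $\xi$ therefore satisfies $\mathbb E\xi^4\le2d(\mathbb E\xi^2)^2$, and so $\mathbb ET_0^4\le(2d+3)(\mathbb ET_0^2)^2$.

Unless $T_0=0$, Hölder's inequality gives
$$\frac{(\mathbb ET_0^2)^{3/2}}{(\mathbb ET_0^4)^{1/2}}\le\mathbb E|T_0|=2\,\mathbb E(T_0)_-\le2\sqrt{\mathbb ET_0^2\,\Pr(T_0<0)}.\tag{5}$$
In either case $\Pr(T\le0)\ge1/(8d+12)$. When $T\le0$, some model of index at least one minimizes the synthetic risk. If $\pi$ denotes the probability in the statement, it follows that
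$$\alpha\ge\frac{c_1\Delta}2\left(\frac\pi{8d+12}-o(1)\right).\qquad∎$$

**The hard family.** Put $\gamma=A\alpha$, where $A$ is a sufficiently large constant. We then choose $\alpha_0$ so that $\gamma$ is sufficiently small.

Let $k$ be the largest multiple of 4 not exceeding $\gamma^{-1/s}$, and divide $\mathcal X$ into $k^p$ cubes. Group the cubes in the half $B=\{x_1\ge1/2\}$ into $K=k^p/4\asymp K_\alpha$ pairs $(C_{j,+},C_{j,-})$. Fix a smooth probability density compactly supported in $(0,1)^p$, and let $\psi_{j,\pm}$ be its rescaling to a probability density on $C_{j,\pm}$. For $\sigma\in\{\pm1\}^K$, let $P_\sigma$ have label $y_0$ and feature density
$$(1-\gamma)g_0+\frac\gamma K\sum_j\psi_{j,\sigma_j}.$$

The background $g_0$ is the uniform density, except in the proof of Theorem 2(i), where it is a fixed smooth density vanishing on $B$. The second summand is $O(\gamma)$, and its derivatives up to order $s$ are $O(\gamma k^s)=O(1)$. Hence $P_\sigma\in\mathcal P_s$.

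For $\zeta\in\{\pm1\}^K$, define
$$h_\zeta=\sum_j\zeta_j(1_{C_{j,+}}-1_{C_{j,-}}),\qquad w_j=W(1_{C_{j,+}}-1_{C_{j,-}}).$$
For either background, $P_\sigma(h_\zeta)=\gamma\langle\sigma,\zeta\rangle/K$ and $W(h_\zeta)=\langle w,\zeta\rangle$. From now on $\sigma$ is uniform and $\mathcal D\sim P_\sigma^n$.

The next lemma is the main tool. It says that a generator that knows little about each $\sigma_j$ can rank models correctly only by making $\|w\|_1$ far larger than its real value $\gamma$.

**Lemma 4.** Suppose $\mathcal U_1(G)\le\alpha\le\alpha_0$. Let $Z$ be a random variable that determines $\widetilde P$, and put $\beta_j=\mathbb E[\sigma_j\mid Z,\sigma_{<j}]$. Suppose $\tau>0$ satisfies
$$\sum_j\mathbb E(|\beta_j|-\tau)_+\le1/10.\tag{6}$$
Then, with probability at least $3/4$,
$$W(1)>0\qquad\text{and}\qquad\|w\|_1\ge\frac{\gamma}{60\tau}W(1).$$
If $G$ is private, then (6) holds with $Z=\widetilde P$ and $\tau=2n\gamma\varepsilon/K$, and the second inequality becomes
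$$\|w\|_1\ge\frac K{120\,n\varepsilon}W(1).\tag{7}$$

**Proof.** We first use a sequential coupling in the style of Marton (1996). Define $\sigma'$ using fresh independent coins. If $\sigma_j\beta_j>0$, set $\sigma'_j=-\sigma_j$ with probability $|\beta_j|/(1+|\beta_j|)$. In all other cases set $\sigma'_j=\sigma_j$.

Given $(Z,\sigma_{<j},\sigma'_{<j})$, the sign $\sigma_j$ has mean $\beta_j$. Thus $\sigma_j'$ is conditionally uniform and differs from $\sigma_j$ with conditional probability $|\beta_j|/2$. In particular, $\sigma'$ is uniform and independent of $Z$.

Let $S=\sum_j|w_j|1\{\sigma_j\ne\sigma'_j\}$. The vector $w$ is a function of $Z$. With the convention $0/0=0$, condition (6) gives
$$\Pr(S>10\tau\|w\|_1)\le\sum_j\mathbb E\left[\Big(1\wedge\frac{|w_j|}{10\tau\|w\|_1}\Big)\frac{|\beta_j|}2\right]\le\frac1{20}+\frac1{20}.$$

Next apply Lemma 3 three times.

- With $(h_0,h_1)=(1,0)$, we get $W(1)>0$ except with probability $C\alpha$.
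- With $(h_0,h_1)=(h_\sigma,2\gamma/3)$, we get $\langle w,\sigma\rangle>\frac{2\gamma}3W(1)$ except with probability $3C/A$.
- Let $\zeta$ be uniform and independent of everything else. By Chebyshev's inequality, $\langle\sigma,\zeta\rangle\le K/6$ except with probability $36/K$. With $(h_0,h_1)=(\gamma/3,h_\zeta)$, we get $\langle w,\zeta\rangle<\frac\gamma3W(1)$ except with probability $6C/A+36/K$.

The last inequality involves only $(Z,\zeta)$, which has the same law as $(Z,\sigma')$. It therefore holds for $\sigma'$ with the same probability. For large $A$ and small $\alpha_0$, the three failure probabilities sum to at most $1/10$. With probability at least $4/5$, then,
$$0<\tfrac\gamma3W(1)<\langle w,\sigma-\sigma'\rangle\le2S\le20\tau\|w\|_1 .$$

It remains to verify (6) for private $G$. This is trivial if $\tau\ge1$, so let $\tau<1$. By Lemma 2(i) with $t=\gamma/K$, and by averaging over $\sigma_{>j}$, the laws of $Z$ given $(\sigma_{<j},\sigma_j=\pm1)$ are $(\tau,\rho)$-close with $\rho=3n\gamma\delta/K$.

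If these laws have densities $g_\pm$, then $\beta_j=(g_+-g_-)/(g_++g_-)$. Since $(1+\tau)/(1-\tau)\ge e^\tau$,
$$\mathbb E\big[(|\beta_j|-\tau)_+\mid\sigma_{<j}\big]\le\frac12\int(g_+-e^\tau g_-)_++\frac12\int(g_--e^\tau g_+)_+\le\rho .$$
Finally, $K\rho\le3\gamma\le1/10$. ∎

## Appendix B. Proof of Theorems

### Proof of Theorem 1

**Step 1: the upper bound.** Let $g(x,y)$ be the real joint density. By the Leibniz rule and the Cauchy–Schwarz inequality, its weak derivatives of order $s$ have $L^1$ norm $O(1)$.

The Bramble–Hilbert lemma states that, on a cube of side $1/k$, the $L^1$ distance from a function to the polynomials of degree less than $s$ is at most $Ck^{-s}$ times the $L^1$ norm of these derivatives (Brenner and Scott, 2008, Lemma 4.3.8). The map $g\mapsto\mathbb E\widehat g$ fixes these polynomials on each cube and has $L^1$ operator norm $O(1)$. Hence
$$\|\mathbb E\widehat P-P\|\lesssim K^{-s/p}.$$

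Summing the standard deviations of the coefficients over the cubes $C_j$ gives
$$\mathbb E\|\widehat P-\mathbb E\widehat P\|\lesssim\sum_j\Big(\sqrt{P(X\in C_j)/n}+\frac1{n\varepsilon}\Big)\le\sqrt{\frac Kn}+\frac K{n\varepsilon}.\tag{8}$$
Moreover, $\widehat P$ is a sum of independent signed measures. There are $n$ data terms of norm $O(1/n)$, and $O(K)$ noise terms of mean squared norm $O((n\varepsilon)^{-2})$. Using Lemma 1 when $v\le K$ and (8) otherwise, we get
$$\mathbb E\max_{\mathcal F}|R_{\widehat P}-R_P|\lesssim K^{-s/p}+\sqrt{\frac{v\wedge K}n}+\frac{\sqrt{(v\wedge K)K}}{n\varepsilon}.$$

Since $\int t\le\|\widehat P_-\|/q_{\min}$, we also have $\mathbb E\Lambda\lesssim\mathbb E\|\widehat P\|\lesssim1+K/(n\varepsilon)$. By (1), minimizing $R_{\widetilde P}$ is the same as minimizing $R_{\widehat P}+\Lambda(R_{\widetilde P}-R_{\overline P})$. Therefore
$$U(\mathcal F)\le2\max_{\mathcal F}|R_{\widehat P}-R_P|+2\Lambda\max_{\mathcal F}|R_{\widetilde P}-R_{\overline P}| .$$
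Given $\widehat P$, Lemma 1 bounds the mean of the last maximum by $C\sqrt{v/m}$. Taking $k=\lceil C'\alpha^{-1/s}\rceil$ with $C'$ large proves (i).

**Step 2: necessity of (2).** Use the hard family, and let $Q_\sigma$ be the law of an arbitrary release. Since $u(y_0)\ne0$, there are actions with $c_0=\ell(a_-,y_0)-\ell(a_+,y_0)>0$. Let $f_\zeta$ equal $a_+$ on $\bigcup_jC_{j,\zeta_j}$ and $a_-$ elsewhere. Then
$$R_{P_\sigma}(f_\zeta)-R_{P_\sigma}(f_\sigma)=c_0\gamma\,\#\{j:\zeta_j\ne\sigma_j\}/K .$$

Split the coordinates into $v'=v\wedge K$ blocks of size at most $2K/v'$. Obtain $\zeta$ from $\sigma$ by multiplying each block by an independent uniform sign. Let $\mathcal F$ consist of the $2^{v'}$ models obtained by flipping blocks of $\zeta$. This class contains $f_\sigma$.

Let $\kappa$ be the largest squared Hellinger distance between $Q_\sigma$ and $Q_{\sigma'}$ over pairs differing in one coordinate. Write $\sigma^{[b]}$ for $\sigma$ with block $b$ flipped. Even given $\zeta$ and the signs of all other blocks, a rule errs on block $b$ with probability at least
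$$\tfrac12\big(1-\mathbb E\,\mathrm{TV}(Q_\sigma,Q_{\sigma^{[b]}})\big)\ge\tfrac12\big(1-\sqrt{2K\kappa/v'}\big),$$
by Lemma 2(iii). If $K\kappa<v'/8$, the expected excess risk is therefore at least $c_0\gamma/4$, which exceeds $\alpha$ for large $A$. Hence $K\kappa\ge v'/8$.

The excess risk in this family never exceeds $c_0\gamma$. The same conclusion therefore follows, for large $A$, if the excess risk is only assumed to be $O(\alpha)$ with probability $0.9$.

Neighboring densities are at least $1/2$ and differ by $O(\gamma)$ on a set of volume $O(1/K)$. Thus $\kappa\lesssim n\gamma^2/K$ for every release, which gives $n\gtrsim v'/\gamma^2$.

Now let the release be private. If $n\gamma\varepsilon\le K$, then Lemma 2(i) and (ii) give
$$v'/8\le K\kappa\lesssim(n\gamma\varepsilon)^2/K+n\gamma\delta.$$
Since $n\gamma\delta\le\gamma$ is small, $n\gtrsim\sqrt{v'K}/(\gamma\varepsilon)$. If $n\gamma\varepsilon>K$, this bound holds because $v'\le K$. This proves (iii) and the first half of (ii).

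**Step 3: necessity of (3).** Refine the grid, and let $z_i$ be the value of $W$ on the indicator of the $i$th small cube. At most $m$ of the $z_i$ are nonzero. By Lemma 4, with probability at least $3/4$,
$$\|z\|_1\ge\max\{W(1),\|w\|_1\}\gtrsim\Big(1+\frac K{n\varepsilon}\Big)W(1)>0.\tag{9}$$

Put $v'=v\wedge m$. Give each small cube an independent uniform sign $\xi_i$ and an independent uniform block $b_i\in\{1,\dots,v'\}$. For $\omega\in\{\pm1\}^{v'}$ with $\omega_1=1$, let $h^\omega$ equal $\omega_{b_i}\xi_i$ on cube $i$. With $T_b=\sum_{i:b_i=b}\xi_iz_i$, we have
$$\max_\omega W(h^\omega)=T_1+\sum_{b\ge2}|T_b|.$$

Fix $z$ and put $S=\sum_b|T_b|$. The mean $\mathbb ES$ is a convex function of the $m$ possibly nonzero entries of $z$, and it is invariant under their permutations and sign changes. It is therefore at least its value when all these entries equal $\|z\|_1/m$.

The variable $\sum_{i\le m}\xi_i1\{b_i=1\}$ has second moment $m/v'\ge1$ and fourth moment at most $4(m/v')^2$. The first inequality in (5) then gives
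$$\mathbb ES\ge\tfrac12\|z\|_1\sqrt{v'/m}.$$
The same inequality gives $\mathbb ES\ge\mathbb E|\sum_i\xi_iz_i|\ge\|z\|_2/\sqrt3$. The Efron–Stein inequality gives $\operatorname{Var}S\le2\|z\|_2^2\le6(\mathbb ES)^2$. By the Paley–Zygmund inequality, $S\ge\mathbb ES/2$ with probability at least $1/28$.

Given all the $|T_b|$, the variable $T_1$ is symmetric. Hence, with conditional probability at least $1/56$,
$$\max_\omega W(h^\omega)\ge\tfrac14\|z\|_1\sqrt{v'/m}.\tag{10}$$

On the real distribution, $\mathbb E\max_\omega|P_\sigma(h^\omega)|$ is at most the square root of $v'$ times the largest cube mass, which tends to zero as the grid is refined. Apply Lemma 3 to $h_0=\gamma$ and the $2^{v'-1}$ functions $h^\omega$, with $\Delta=\gamma/2$. It gives
$$\max_\omega W(h^\omega)<\gamma W(1)$$
except with probability $2C/A+o(1)<1/100$.

Since $\frac34\cdot\frac1{56}>\frac1{100}$, this inequality holds together with (9) and (10) with positive probability. Consequently
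$$\Big(1+\frac K{n\varepsilon}\Big)\sqrt{\frac{v'}m}\lesssim\gamma.$$
For small $\gamma$ this forces $v'<m$. Thus $v'=v$, and (3) follows. ∎

### Proof of Theorem 2

**(i)** The first term is given by Theorem 1(iii). For the second, use the background that vanishes on $B$, so that $P_\sigma(1_B)=\gamma$. Since $u\ge0$, we have $\|w\|_1\le W(1_B)$. Lemma 3 with $(h_0,h_1)=(2\gamma,1_B)$ gives $W(1_B)<2\gamma W(1)$ except with probability $C/A$. Combining this with (7) and $W(1)>0$ yields $K/(120n\varepsilon)<2\gamma$, as required.

**(ii)** The idea is to keep a polynomial estimate where it is safely positive and to estimate again on the remainder.

Call the product of one of the $K$ cubes with a label a *cell*. For a cell $E$, let $e_E$ be the $L^1(E)$ distance from $g$ to the polynomials of degree less than $s$. As in Step 1 above, $\sum_Ee_E\lesssim K^{-s/p}$.

Put $J=\lceil\log_2(2+n\varepsilon)\rceil$. We may assume $n\ge2J$, since otherwise the claim is trivial. Form $2J$ disjoint batches of size $n'=\lfloor n/(2J)\rfloor$, and put $b=1/(n'\varepsilon)$.

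*Estimation on a subset.* Let $A\subset E$ have positive measure. Auerbach's lemma and the Hahn–Banach theorem provide a basis $u_1,\dots,u_D$ of the polynomial space and functions $\varphi_i$ such that
$$\|u_i\|_{L^1(A)}=1,\qquad|\varphi_i|\le1_A,\qquad\int\varphi_iu_l=1\{i=l\}.$$
From a fresh batch, let $\widehat c_i$ be the mean of $\varphi_i$ plus Laplace noise of scale $2Db$. Estimate $g$ on $A$ by $\sum_i\widehat c_iu_i$. The $L^1(A)$ bias of this estimate is at most $(1+D)e_E$, and
$$\operatorname{Var}\widehat c_i\lesssim bP(A)+b^2.$$
On a null set we use the zero estimate.

*The generator.* In every cell start with $A_1=E$. In round $t=1,\dots,J$, use two fresh batches to compute a pilot estimate $\check g_t$ and a final estimate $\widehat g_t$ on $A_t$, in the same basis. With $\theta_t=2^{-t}+b$, put
$$A_{t+1}=\Big\{x\in A_t:\check g_t(x)<\theta_t\sum_i|u_i(x)|\Big\}.$$
We round the pilot coefficients to multiples of $b$. This changes them by $O(b)$ and ensures that only countably many sets occur.

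Let $\widehat P$ have density $\widehat g_t$ on $A_t\setminus A_{t+1}$ and density zero on $A_{J+1}$. Release the normalization of $\widehat P_+$, or any distribution if $\widehat P_+=0$. Each batch enters a single vector of statistics, whose $\ell_1$ sensitivity over all cells is at most $2D/n'$. The generator is therefore $(\varepsilon,0)$-private.

*The remaining mass.* Put $\pi_t=\mathbb EP(A_t)$. Since $P(A_{t+1})\le D\theta_t+\|\check g_t-g\|_{L^1(A_t)}$,
$$\pi_{t+1}\le D\theta_t+C\big(e_E+b+\sqrt{b\pi_t}\big)\le C'(\theta_t+e_E)+\pi_t/4.$$
We have $\pi_1\le2\theta_1$ and $\theta_t\le2\theta_{t+1}$, so induction gives $\pi_t\lesssim\theta_t+e_E$. In particular, $\pi_{J+1}\lesssim b+e_E$.

*The negative mass.* Let $M_t$ be the largest absolute difference between corresponding coefficients of $\widehat g_t$ and $\check g_t$. Then
$$\mathbb EM_t^2\lesssim b\pi_t+b^2\lesssim b(\theta_t+e_E).$$
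On $A_t\setminus A_{t+1}$ we have $\widehat g_t\ge(\theta_t-M_t)\sum_i|u_i|$. The negative mass there is thus at most
$$D(M_t-\theta_t)_+\le D\Big(e_E+\frac{M_t^2}{\theta_t+e_E}\Big),$$
which has mean $O(e_E+b)$. Summing over rounds and cells gives $\mathbb E\|\widehat P_-\|\lesssim J(K^{-s/p}+Kb)$.

*The total error.* Condition on all pilots, which determine all the sets $A_t$. The conditional bias of $\widehat P$ and its Laplace noise both have expected norm $O(J(K^{-s/p}+Kb))$. The centered data terms contribute $O(\sqrt{vJ/n'})$ to the largest risk error by Lemma 1. They also contribute at most $O(J\sqrt{K/n'})$, as in (8). Therefore
$$\mathbb E\max_{\mathcal F}|R_{\widehat P_+}-R_P|\lesssim J\Big(K^{-s/p}+Kb+\sqrt{(v\wedge K)/n'}\Big).$$
Every synthetic risk minimizer also minimizes $R_{\widehat P_+}$, so $U(\mathcal F)$ is at most twice this maximum. Substituting $n'\asymp n/J$ completes the proof. ∎

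### Proof of Theorem 3

Write $\mathcal T=\mathcal T(G)$. Since $\alpha\le2\mathcal T$, we may assume $\alpha\le\alpha_0$, and we have $\gamma\lesssim\mathcal T$. Theorem 1(iii) gives $\alpha\gtrsim n^{-1/2}$, so $\log K\lesssim\log n$.

By Markov's inequality, $\mathrm{TV}(\widetilde P,P_\sigma)\le2\mathcal T$ with probability at least $1/2$. On that event,
$$W(1)\ge1-4\mathcal T,\qquad\|w\|_1=\max_\zeta W(h_\zeta)\le\gamma+4\mathcal T.$$
This event intersects the event of Lemma 4. For every $\tau$ satisfying (6), we obtain $\gamma+4\mathcal T\ge\gamma(1-4\mathcal T)/(60\tau)$, and hence
$$\mathcal T\gtrsim1\wedge(\gamma/\tau).\tag{11}$$
For private $G$, the choice $\tau=2n\gamma\varepsilon/K$ gives the second bound.

For arbitrary $G$, take $Z=(\mathcal D,\widetilde P)$. Given $\mathcal D$, the output is independent of $\sigma$, and the likelihood factorizes over the pairs of cubes. Thus $\beta_j=\tanh(L_j/2)$, where
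$$L_j=\sum_{i=1}^n\log\frac{1-\gamma+\gamma\psi_{j,+}(X_i)/K}{1-\gamma+\gamma\psi_{j,-}(X_i)/K}.$$
The summand is $O(\gamma)$, is supported on the $j$th pair, and has Lebesgue integral zero. The feature density is $1+O(\gamma)$, so the mean and the second moment of the summand are $O(\gamma^2/K)$. By Bernstein's inequality, $\Pr(|L_j|>\tau)\le1/(10K)$ for
$$\tau=C\left(\frac{n\gamma^2}K+\gamma\sqrt{\frac{n\log K}K}+\gamma\log K\right).$$
Since $|\beta_j|\le1\wedge|L_j|$, condition (6) holds.

If $\gamma\le\sqrt{K/n}$, then $\gamma/\tau\gtrsim(1\wedge\sqrt{K/n})/\log K$, and (11) gives the first bound. Otherwise $\mathcal T\gtrsim\gamma>\sqrt{K/n}$.

For the converse, $\|\widehat P_-\|\le\|\widehat P-P\|$ and $|\Lambda-1|\le\|\Lambda\overline P-P\|$. Hence
$$\|\overline P-P\|\le2\|\Lambda\overline P-P\|\le2(1+1/q_{\min})\|\widehat P-P\|.$$
Now apply (8) and the bias bound. Without Laplace noise, $\widehat P$ has total mass one, so $\Lambda\ge1$ and the same arguments apply. ∎

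### Proof of Theorem 4

**Step 1: estimating the law of the release.** Let $Q_P$ be the law of $M$ under $P^n$. For a dataset $S$ of size $N$, let $Q_S$ be the law of $M$ applied to $n$ records drawn from $S$ without replacement. Then $\mathbb EQ_S=Q_P$ when $S\sim P^N$.

Subsampling a fraction $t$ turns $(\varepsilon,\delta)$-privacy into $(\log(1+t(e^\varepsilon-1)),t\delta)$-privacy (Balle et al., 2018). So the laws $Q_S$ for neighboring datasets are $(2n\varepsilon/N,n\delta/N)$-close.

Take independent $S,S'\sim P^N$. Apply Lemma 2(ii) and (iii) to the $2^N$ datasets that take each record from either $S$ or $S'$. This gives
$$\mathbb EH^2(Q_S,Q_{S'})\le16(n\varepsilon)^2/N+4n\delta\le1/1600$$
for suitable absolute constants. By convexity, $\mathbb E\,\mathrm{TV}(Q_S,Q_P)\le1/40$. Thus $\mathrm{TV}(Q_S,Q_P)<1/4$ with probability at least $0.9$, and we work on this event.

**Step 2: the generator.** Define a signed measure on $\mathcal X$ by $\mu_P(h)=\mathbb E_P[Yh(X)]$, so that $R_P(h)=(1-\mu_P(h))/2$. Fix a countable dense subset of $\mathcal P$, and call a member $P'$ a candidate if $\mathrm{TV}(Q_{P'},Q_S)<1/4$. Output the first candidate whose $\|\mu_{P'}\|$ is at least half the supremum over all candidates. If there is no candidate, output any distribution.

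Write $\mu=\mu_P$ and $\mu'=\mu_{P'}$. On our event there are candidates arbitrarily close to $P$. Hence $\|\mu\|\le2\|\mu'\|$ and $\mathrm{TV}(Q_P,Q_{P'})<1/2$. We claim that, for every $h:\mathcal X\to[-1,1]$,
$$\mu(h)\ge\Delta\ \text{ and }\ \mu'(h)\le-\Delta\quad\Longrightarrow\quad\Delta\le4\alpha.\tag{12}$$
Indeed, the better member of $\{h,-h\}$ differs under $P$ and $P'$, with a gap of at least $\Delta$ in both cases. The two error probabilities of the rule sum to at least $1/2$, so $2\alpha\ge\Delta/2$.

**Step 3: the worst-case utility.** If $\mu'=0$, then $\mu=0$ and there is nothing to prove. Otherwise let $g'$ be the sign of $\mu'$ in its Hahn decomposition, and put
$$\lambda=\mu(g')/\|\mu'\|,\qquad\nu=\mu-\lambda\mu'.$$
Then $|\lambda|\le2$, $\nu(g')=0$ and $\|\nu\|\le4\|\mu'\|$. Let $g_\nu$ be the sign of $\nu$, and put
$$\theta=\frac{\mu'(g_\nu)+\|\nu\|/4}{\|\mu'\|}\in[-2,2],\qquad h=\frac{g_\nu-\theta g'}3.$$
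Then $|h|\le1$, and
$$\mu'(h)=-\frac{\|\nu\|}{12},\qquad\mu(h)=\frac{\|\nu\|}3-\frac{\lambda\|\nu\|}{12}\ge\frac{\|\nu\|}6.$$
By (12), $\|\nu\|\le48\alpha$.

Suppose $\lambda\ge0$. If $\widetilde f$ minimizes $R_{P'}$ over a class containing $f$, then $\mu'(f-\widetilde f)\le0$. Therefore
$$R_P(\widetilde f)-R_P(f)\le\nu(f-\widetilde f)/2\le48\alpha.$$

Suppose instead that $\lambda<0$. Applying (12) with $h=-g'$ and $\Delta=|\lambda|\|\mu'\|/2$ gives $|\lambda|\|\mu'\|\le8\alpha$. Then $\|\mu\|\le56\alpha$, so any two real risks differ by at most $56\alpha$. ∎

### Proof of Theorem 5

**(i)** Let $\chi_T$, $|T|\le k$, be the $D=O(p^k)$ Walsh characters of degree at most $k$. Let $\theta_{Ty}$ be the empirical mean of $\chi_T(X)1\{Y=y\}$. Add Laplace noise of scale $2D/(n\varepsilon)$, or its usual discrete analogue, and clip to $[-1,1]$ to obtain $\widehat\theta_{Ty}$. Put
$$\widehat g(x,y)=\sum_T\widehat\theta_{Ty}\chi_T(x),\qquad\Lambda=D\Big(|\mathcal Y|+\frac1{q_{\min}}\Big),\qquad t(x)=\Lambda-\sum_y\widehat g(x,y).$$
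Then $|\widehat g|\le D$ and $t\ge D/q_{\min}$. So $(\widehat g(x,y)+t(x)q(y))/\Lambda$ is a distribution over labels for every $x$. Generate $m$ records by drawing $x$ uniformly and then $y$ from this distribution. Identity (1) holds with the uniform measure on the cube in place of $dx$.

For a tree $f$ of depth $k$, the map $x\mapsto\ell(f(x),y)$ has degree at most $k$ and is bounded by one. By Parseval's identity, its coefficient vector has Euclidean norm at most one. The Cauchy–Schwarz inequality gives, with suprema over all trees,
$$\mathbb E\sup_f|R_{\widehat P}(f)-R_{P_n}(f)|\le\frac{C_\ell D^{3/2}}{n\varepsilon},\qquad\mathbb E\sup_f\Lambda|R_{\widetilde P}(f)-R_{\overline P}(f)|\le C_\ell\Lambda\sqrt{\frac Dm}.$$
Take $m=\lceil C_\ell'D^3/\alpha^2\rceil$. By Markov's inequality, the two suprema sum to less than $\alpha/2$ with probability at least $0.99$. By (1), the output is then $\alpha$-consistent.

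**(ii)** Suppose that such a generator exists for $\alpha=c_1\gamma_0/4$, where $c_1$ is from (4) and we take $\gamma_0\le1$. Given an unlabeled dataset, label every record $y_0$ and run the generator.

Let $\chi$ be the indicator of a two-way marginal, and put
$$h_\pm=\tfrac12\big(\chi-P_n(\chi)\pm\gamma_0/2\big).$$
By (4), the functions $h_+$, $h_-$ and $0$ correspond to trees of depth at most two, and $P_n(h_\pm)=\pm\gamma_0/4$. Consistency gives $W(h_-)<0<W(h_+)$ for all $\chi$ simultaneously. Hence $W(1)>0$ and
$$\big|W(\chi)/W(1)-P_n(\chi)\big|<\gamma_0/2.$$

Because $u\ge0$, the functional $W/W(1)$ is a probability distribution on the synthetic features, with weights proportional to $u(y)$. A fixed rational approximation of these weights suffices for sampling. By Hoeffding's inequality, $O(\gamma_0^{-2}\log p)$ draws match all two-way marginals to within $\gamma_0$, with overall probability at least $0.95$. The procedure is private and runs in polynomial time, contradicting the theorem of Ullman and Vadhan. ∎

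## Appendix C. Proof of Corollaries

**Proof of Corollary 1.** (i) Put $\alpha=\mathcal U_1(G)$. The first bound of Theorem 3 gives $K_\alpha\le n^{p/(2s+p)}\mathrm{polylog}(n)$. Since $\alpha=K_\alpha^{-s/p}$, the claim follows.

(ii) Take an upper bound $\alpha\asymp n^{-2s/(2s+p)}$ on $\mathcal U_1(G)$. Then $K_\alpha/n\asymp n^{(p-2s)/(p+2s)}$, which tends to infinity. Theorem 3 gives $\mathcal T\gtrsim1$, and (3) gives
$$m\gtrsim K_\alpha^2/(n\alpha)^2\asymp n^{2p/(2s+p)}.$$

For the last claim, take $u(y)=y$ and $y_0=1$. The constant classifier $+1$ has zero risk under every $P_\sigma$, and its synthetic risk is $(1-W(1))/2$. Since $\|w\|_1\le1$, inequality (7) gives $W(1)\le120n/K$ with probability at least $3/4$. This probability is an average over $\sigma$, so the same bound holds for some fixed $\sigma$. ∎
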